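# A Wiretap Channel with Causal State Information Whose Secrecy Capacity Is Not a Computable Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single memoryless wiretap channel with i.i.d. state, finite alphabets and rational probabilities is constructed whose secrecy capacity, with the state known causally at the encoder and decoder, is not a computable real number. Its digits decide the halting problem. This holds under both weak and strong secrecy, although the same channel has a computable capacity when the state is known noncausally. The proof determines the capacity exactly in terms of an optimization over finite permutations, whose hardness rests on a theorem of Bowen, Chapman, Lubotzky and Vidick. The main step is a rigidity theorem for randomly erased binary vectors, with error linear in the entropy deficit.

## I. Introduction

Consider a sender who wishes to communicate secretly over a state-dependent channel, where both the sender and the legitimate receiver observe the state as it occurs. The state can guide the choice of input, and it can supply a secret key. These uses compete, since an input that depends on the state tells the eavesdropper something about it.

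Without state, the secrecy capacity was found by Wyner [1] and by Csiszár and Körner [2]. Chia and El Gamal [3] studied the model with causal state at both ends. They gave lower and upper bounds that agree for several classes of channels, including those in which the receiver is less noisy than the eavesdropper in every state. Han and Sasaki [4] extended these results to strong secrecy. Using the codes of [6] and [7], they later found a single-letter formula for every channel whose state is known *noncausally* at both ends [5]. This left the general causal case.

In this paper, we show that the causal case has no such answer, even for one particular channel. We construct a finite channel with rational probabilities whose secrecy capacity is not computable. This is stronger than the absence of an algorithm that works for all channels, which would still allow each channel to have its own formula or its own cardinality bounds.

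Uncomputable capacities are known for channels with memory [8]. Recent results for memoryless networks, including an interference channel with noncomputable sum capacity, are reviewed in [9]. Our source of hardness is the theory of subgroup tests [11], [12]. Xiao [10] used these tests to show that no algorithm approximates the quantum capacity of an arbitrary channel. That proof recovers permutations from sampled outputs through the fourth-order term of the binary entropy function, and is the closest earlier argument to our Proposition 2. To fix a single channel, we need every error term to be linear, so that no small departure from the intended code is profitable. We also use an auxiliary noisy observation in the manner of Ozarow [13], and the fact that random sampling removes pairwise correlations [14].

Section II gives the definitions and Section III states the results. Sections IV and V contain the proofs, apart from two propositions proved in the appendices.

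## II. Problem Definition

A discrete memoryless wiretap channel with state (DM-WTC) consists of finite alphabets, a state pmf $p(s)$ and a conditional pmf $p(y,z|x,s)$. It is *rational* if all these probabilities are rational. The states are i.i.d. and independent of a uniform message $M\in[1:2^{nR}]$. A causal encoder draws $X_j\sim p(x_j|m,s^j,x^{j-1})$, and the decoder estimates $M$ from $(Y^n,S^n)$.

A rate is achievable if the error probability and the leakage rate $I(M;Z^n)/n$ can be made to vanish. The secrecy capacity $C_{\rm S-CSI}$ is the supremum of achievable rates. Strong secrecy requires $I(M;Z^n)\to0$.

A real number is *lower semicomputable* if an algorithm lists rationals increasing to it. Upper semicomputability is defined likewise, and a number is *computable* if it has both properties. Logarithms are base 2, $h$ is the binary entropy function, and other notation follows [15].

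**Samples.** For a vector $A$, the sample $A[s]$ shows each coordinate independently with probability $s$. Entropies are conditioned on the sampling pattern. A superscript $\setminus e$ deletes the sample at coordinate $e$. For $F(s)=H(A[s]|V)$,
$$F'=\sum_eH(A_e|V,A[s]^{\setminus e}),\qquad -F''=\sum_{e\ne e'}I(A_e;A_{e'}|V,A[s]^{\setminus e,e'}).\tag{1}$$
Thus $F$ is concave and $F(s)\ge sH(A|V)$, which is Han's inequality. If a concave function is within $\Delta$ of an affine function on an interval, then at a fixed distance from the endpoints their slopes differ by $O(\Delta)$.

**Signs.** For a $\pm1$ vector $B$, let $\tilde B$ be obtained by flipping each coordinate independently with probability $1/4$. Put
$$\iota(x)=1-h\big(\tfrac{1+x}2\big)=\sum_{i\ge1}a_ix^{2i},\qquad \kappa=\iota(1/2),$$
where all $a_i>0$. The ratio $\iota(rx)/\iota(r)$ is the mean of $x^{2i}$ under a law of $i$ that increases stochastically with $r$. Hence
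$$\iota(x)\le\frac{\iota(x/2)}\kappa\le x^2,\qquad x^2-\frac{\iota(x/2)}\kappa\asymp\frac{\iota(x/4)}{\iota(1/4)}-\frac{\iota(x/2)}\kappa\asymp x^2(1-x^2),\tag{2}$$
where $\asymp$ denotes equality up to positive constant factors.

**Rule systems.** A *structure* is a finite set with permutations $g_1,\dots,g_r$ and a label from a fixed finite alphabet at each point. A *short word* is a product of at most three of the $g_i$, possibly empty. A *rule system* specifies:

- the allowed tuples $(\text{label of }wx)_w$, indexed by short words;
- for each label, a set of required relations $wx=w'x$ between short words;
- a set of *paid* labels.

A point is *illegal* if its tuple is not allowed or a relation required by its label fails. The system is *stable with value $\Omega$* if two conditions hold. First, structures without illegal points attain paid fractions arbitrarily close to $\Omega$. Second, for some constant $K$, the numbers of paid and illegal points in every $n$-point structure satisfy
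$$N_{\rm paid}\le\Omega n+KN_{\rm ill}.\tag{3}$$

## III. Summary of Main Results

### An uncomputable secrecy capacity

**Theorem 1.** *There is a rational DM-WTC whose secrecy capacity $C_{\rm S-CSI}$ is lower semicomputable and Turing equivalent to the halting problem. Its capacity under strong secrecy is the same number.*

By contrast, the noncausal capacity is [5, Corollary 1]
$$\max_{p(u,v,x|s)}\min\{I(V;Y|U,S)-I(V;Z|U,S)+H(S|Z,U),\ I(U,V;Y|S)\},$$
with bounded auxiliary alphabets. It is therefore computable for every rational channel.

The capacity in Theorem 1 is not upper semicomputable, so no algorithm lists converse bounds that approach it. The maximum of a computable continuous function over finite-dimensional pmfs, subject to finitely many computable equalities and non-strict inequalities, is upper semicomputable by compactness. Thus no finite-letter formula of this kind is correct for our channel, whatever finite cardinality bounds it uses. Taking $(Y,S)$ as the output gives the same conclusions for causal state at the encoder alone.

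Theorem 1 follows immediately from the next two results.

### Rule systems and channels

**Theorem 2.** *There is a stable rule system whose value is lower semicomputable and Turing equivalent to the halting problem.*

**Theorem 3.** *For every stable rule system with value $\Omega$, there are a rational DM-WTC, a computable real $K_0$ and a rational $\theta>0$ such that, under either secrecy criterion,*
$$C_{\rm S-CSI}=K_0+\theta\,\Omega.$$

We outline the proof of Theorem 3. The sender is rewarded for correlating certain input bits $B$ with the state. Causality forces a nearly optimal code to make these bits almost i.i.d., and to convey them to the receiver through other input bits $A$.

The eavesdropper sees both through erasures. Its equivocation is largest when each $A$-bit copies one $B$-bit up to a known sign, so good codes define a graph on the channel uses. Further inputs adjust the erasure probabilities and act as notes passed along the edges. The input alphabet forces these notes to obey the rules. The notes are randomized so that the erasures reveal nothing about their content.

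## IV. Proof of Theorem 2

### Tests

A *test* $\mathsf T$ consists of finitely many words in a free group and a list of accepted subsets of these words. In an action on a finite set, a point *passes* if the subset of words fixing it is accepted. Let $\operatorname{val}(\mathsf T)$ be the supremum of the passing fraction over all finite actions.

**Lemma 1** ([11, Theorems 7.3 and 7.4], [12]). *An algorithm maps each Turing machine to a test whose value is $1$ if and only if the machine halts.*

The tests in [11] choose one of finitely many challenges at random. Requiring all challenges of positive probability gives the form above.

Three generators $a,b,c$ suffice. Given a test on generators $g_1,\dots,g_p$, put $\hat g_i=b^{-i}ab^i$ and call $x$ *marked* if $cx=x$. Whether $wx$ is marked is read from the word $w^{-1}cw$. The new test requires one of $bx,\dots,b^px$ to be marked. If $x$ is marked, it also requires that every $\hat g_ix$ is marked and that $x$ passes the old test for the $\hat g_i$.

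An old action on $\mathcal X$ gives a new one on $\mathcal X\times\mathbb Z_p\times\mathbb Z_2$ with no larger failing fraction. Here $b$ increments the middle coordinate $i$, $a$ applies $g_i$, and $c$ flips the last coordinate unless $i=0$.

Conversely, suppose a new action on $n$ points has failing fraction $\delta$. At least $(1-\delta)n/p$ points are marked, and each $\hat g_i$ agrees with a permutation of the marked set outside $\delta n$ points. The resulting action fails the old test on $O(\delta n)$ points. Thus the property of having value $1$ is preserved in both directions.

For $\ell=2^e(2j+1)$, run the algorithm producing the three-generator test of machine $e$ for $\lfloor\log\ell\rfloor$ steps. Let $\mathsf T_\ell$ be its output if it finishes. Otherwise, and for $\ell=0$, let $\mathsf T_\ell$ be the empty test, which every point passes.

A *record of level $\ell$* is a string of $\ell+1$ symbols over a fixed alphabet. It lists the words of $\mathsf T_\ell$, with letters in order of application and each word followed by a yes/no answer, and is then padded. Its first symbol carries a *pass* mark exactly when the answers form an accepted subset. Fix a one-tape machine, the *verifier*, that recognizes records in polynomial time without leaving the input cells.

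### The rules

The generators are $o,u,v,l_0,l_1,a,b,c,z$. Each label contains a clock value in $\mathbb Z_J$, with $J$ chosen below, and a type: idle, unit, tape, fork or leaf. Forks and leaves are called *tokens*. Labels also contain head and end marks, a side bit, and the finite data mentioned below.

A non-idle point that is not an end must be followed under $u$ by a non-head of the same type. The *row* of a head $x$ is $x,ux,\dots,u^\ell x$, where $u^\ell x$ is the first end, and $\ell$ is its level. A generator $g$ *links* one row to another if it maps head to head and commutes with $u$ along the shorter row. A link with level difference $-1$, $0$ or $1$ can be enforced by local rules, by comparing end marks. We impose the following.

1. The generator $o$ increments the clock. A unit of level $0$ has clock $0$.
2. For $i=0,1$, the generator $l_i$ links each unit of level $\ell\ge1$ to a unit of level $\ell-1$ with side $i$. It links each fork of level $\ell$ to a token of level $\ell+1$ with side $i$.
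3. The generator $v$ links each leaf to a unit of the same level that has the pass mark.
4. Each unit carries a string, and $v$ links it to a tape row of the same level holding the verifier's initial configuration on that string. Each non-accepting tape row is linked by $v$ to the next configuration, and no tape row is rejecting. The machine state is copied along each tape row.
5. Each of $a,b,c$ links each unit to a unit of the same level.
6. In a unit, the first cell $y$ of each word satisfies $zy=y$. A cell holding a letter $g$ satisfies $zuy=ugzy$, and one holding $g^{-1}$ satisfies $gzuy=uzy$. An answer "yes" requires $zy=y$. An answer "no" requires $y$ and $zy$ to have different colors, out of three.

The paid points are the tokens of level $0$. We show that the system is stable with value
$$\Omega=\frac1J\sum_{\ell\ge0}4^{-\ell}\operatorname{val}(\mathsf T_\ell).\tag{4}$$

### Lower bound

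Fix nearly optimal actions for finitely many initial levels, and a sufficiently divisible $n_0$. Take $2^{-\ell}n_0$ units at each of these levels, permuted by copies of the chosen action. On corresponding cells of these units, let $z$ apply the part of the current word read so far. Give true answers, three-color the nontrivial cycles of $z$, and attach the verifier's runs.

Attach a leaf to each passing unit. Pair the tokens at each positive level under forks one level lower. There are at most $2^{1-\ell}n_0$ tokens of level $\ell$.

The number of cells is at most $n_0\sum_\ell2^{-\ell}\operatorname{poly}(\ell)$. Choose $J$ so that this is always at most $Jn_0$. Pad to $Jn_0$ points with idle cells, set the clocks, and complete all partial injections to permutations. No point is illegal, and the paid fraction approaches (4).

### Upper bound

In an arbitrary structure, let $n_\ell,p_\ell,q_\ell$ count the heads of level $\ell$ that are units, units with the pass mark, and tokens. Write $I=N_{\rm ill}$. Since every word acts bijectively, at most $I$ heads reach an illegal point by any given word. Rules 1–3 therefore give
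$$n_0\le n/J+O(I),\qquad 2n_{\ell+1}\le n_\ell+\operatorname{poly}(\ell)I,\qquad q_\ell\le p_\ell+q_{\ell+1}/2+\operatorname{poly}(\ell)I.$$

By rule 5, each of $a,b,c$ agrees with a permutation of the level-$\ell$ unit heads outside $\operatorname{poly}(\ell)I$ points, and so does its inverse. Discard the heads from which evaluating the words of $\mathsf T_\ell$ meets an exception or a row containing an illegal point. Also discard those whose verifier run meets an illegal point. This removes $\operatorname{poly}(\ell)I$ heads.

Each remaining head $x$ carries a record. Induction with rule 6 gives $zu^ix=u^iwx$, where $w$ is the part of the current word preceding cell $i$. Its answers are therefore true, and
$$p_\ell\le\operatorname{val}(\mathsf T_\ell)\,n_\ell+\operatorname{poly}(\ell)I.$$
Combining the inequalities,
$$q_0\le\sum_\ell2^{-\ell}\big(2^{-\ell}\operatorname{val}(\mathsf T_\ell)\,n/J+\operatorname{poly}(\ell)I\big)=\Omega n+O(I).$$

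Finally, the terms of (4) are uniformly lower semicomputable. Given the digits of $\Omega$, we can approximate any term from above by subtracting lower approximations to the others. By Lemma 1, this lets us list the non-halting machines, and hence decide halting. Conversely, every lower semicomputable real is computable from the halting problem. ∎

## V. Proof of Theorem 3

We use two propositions. The first is a block version of the key-generation bound of [3] and is proved in Appendix I.

**Proposition 1.** *If $U$ is finite and independent of $S^n$, and $X_j\sim p(x_j|u,s^j,x^{j-1})$, then, even under strong secrecy,*
$$nC_{\rm S-CSI}\ge I(U;Y^n|S^n)-\big[I(U,S^n;Z^n)-H(S^n)\big]_+.$$

The second is proved in Appendix II. We call coordinates *ports*, and call an unsampled port *free*.

**Proposition 2.** *There is an absolute constant $\tau\in(0,1/8)$ with the following property. Suppose $A,B\in\{\pm1\}^N$ and a finite random variable $W$ satisfy*
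$$H(A|B,W)\le\Delta,\qquad H(B|A,W,\tilde B[\tau/2])\le\Delta,$$
$$H(A,B|W,A[s],B[t])\ge(1-s)(1-t)N-\Delta\quad\text{for all }s,t\in[0,3/4].$$
*Then there are $s\in[1/20,1/10]$ and $t\le1/4$, a bijection $\pi$ from $A$-ports to $B$-ports determined by $(A,B,\tilde B,W)$, and a partial matching $\mathcal M$ of free $A$-ports to $B$-ports, with signs $\sigma_{ef}$, determined by $\mathcal C=(W,A[s],\tilde B[t])$, such that:*

1. *The expected number of free $e$ with $(e,\pi e)\notin\mathcal M$ is $O(\Delta)$.*
2. *The expected number of $(e,f)\in\mathcal M$ with $A_e\ne\sigma_{ef}B_f$ is $O(\Delta)$. So is the expected sum of $\operatorname{Var}(B_f|\mathcal C)$ over free unmatched $f$.*
3. *Distinct matched ports $e,e'$ satisfy $\mathsf P(A_e\ne A_{e'}|\mathcal C)\ge1/16$.*

*The implied constants are absolute.*

We also need the following inequality.

**Lemma 2.** *Let $\mathcal D$ be a set of $B$-ports determined by $V$, and let $y_f=\mathsf E(B_f|V,A[s])$. For $0<a<1$,*
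$$\mathsf E\sum_{f\in\mathcal D}\iota(ay_f)\le s\,\iota(a)\,\mathsf E|\mathcal D|+\big[\mathsf E|\mathcal D|-H(B_{\mathcal D}|V)\big]+\big[H(A[s]|V)-sH(A|V)\big].$$

*Proof.* Obtain $O$ by flipping each coordinate of $B_{\mathcal D}$ independently with probability $(1-a)/2$. The left side is at most $\mathsf E|\mathcal D|-H(O|V)+I(O;A[s]|V)$, and $H(O|V)\ge H(B_{\mathcal D}|V)$. Han's inequality given $(V,O)$ bounds the mutual information by the last bracket plus $sI(O;A|V)$. Finally, $I(O;A|V)\le\iota(a)\mathsf E|\mathcal D|$. ∎

### The channel

Let the rule system have generators $g_1,\dots,g_r$, and put $k=3(r+1)$.

**State.** The state has $m$ independent coordinates, each equal to $0$ with probability $7/8$ and to each sign with probability $1/16$. Its entropy satisfies $H_S<3m/4$. Define $\varrho>0$ by $\iota(\varrho)=8/m$, and put $\lambda=\frac12\log\frac{1+\varrho}{1-\varrho}$. Choose $m\ge4k$ so large that $\lambda\le\kappa\tau/2$.

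In the analysis, $q$ denotes the coordinatewise channel from signs to states given by
$$q(0|t)=7/8,\qquad q(s|t)=(1+\varrho st)/16\quad(s=\pm1).$$
It maps a uniform $T\in\{\pm1\}^m$ to the state law, with $I(T;S)=1$. Also, $\log q(s|t)$ equals $\lambda st$ plus a function of $s$.

**Views and controls.** A *view* assigns a label and a sign to every short word. Its labels must form an allowed tuple, and its signs must agree across each relation required by the label of the empty word. Views $\eta_0,\dots,\eta_r$ are *compatible* if $\eta_i(w)=\eta_0(wg_i)$ for $i\ge1$ and $|w|\le2$.

Consider the circle
$$c_1+c_2+c_3=3/2,\qquad c_1^2+c_2^2+c_3^2=7/8.$$
Take a short arc around $(1/4,1/2,3/4)$ on which $c_1$ is injective and the three coordinates have disjoint ranges in $(0,1)$. Rational points are dense on it.

For each $i\in[0:r]$ and view $\xi$, choose a distribution on a finite set $\mathcal P(i,\xi)$ of rational points of the arc. We require the sets to be disjoint, and all the distributions to have the same first and second moments. To achieve this, choose points whose moment vectors form an affine basis for those of the arc. Their barycenter stays in the convex hull under small perturbations, so disjoint rational perturbations give the required sets.

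**Input.** An input symbol consists of:

- sign vectors $\bar A=(A,A')$ of length $m-1$ and $T=(B,B')$ of length $m$, where $A$ and $B$ each have $k$ ports, grouped into triples numbered $0,\dots,r$;
- a view $\xi$, whose sign at the empty word equals the first coordinate of $A$;
- compatible views $\eta_0,\dots,\eta_r$;
- *controls* $c_f$ on the $B$-ports and $d_e$ on the $A$-ports, with triple $i$ lying in $\mathcal P(i,\xi)$ and $\mathcal P(i,\eta_i)$, respectively;
- sign vectors $G$ of length $m$ and $G'$ of length $2L$, where $L=m+1$.

The label and sign of $\xi$ at the empty word are the *label* and *identifier* of the symbol.

**Receiver.** Let $\lambda'=(1-\chi)\lambda$ be rational, and define the reward
$$\rho=\lambda'\langle S,T\rangle+\theta\,\mathbf 1\{\text{the label is paid}\}.$$
The receiver sees three things:

1. The vector $\bar A$.
2. A fair coin and, according to that coin, either $G$ or the coordinatewise product $GT$.
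3. A uniform integer in $[1:D_0]$ and a string. The string is $G'$ if the integer is at most $D_0(\rho+L)/2L$, and is independent and uniform otherwise. Here $D_0$ makes all these thresholds integers.

For every input distribution,
$$I(X^n,S^n;Y^n,S^n)\le H(\bar A^n,S^n)+n(m+L)+\sum_j\mathsf E\rho_j,\tag{5}$$
with equality if the $G_j,G'_j$ are uniform and independent of everything else.

**Eavesdropper.** The eavesdropper sees $A'$, $B'$ and the label. In each use, one $A$-port and one $B$-port are *designated* independently and uniformly. Each port independently gets a status, with $\beta=1/32$:

| | clear | lost | probed |
|---|---|---|---|
| $A$-port | $1-\epsilon-\gamma$ | $\epsilon$ | $\gamma$ |
| $B$-port | $1-2\beta$ | $\beta$ | $\beta$ |

A designated probed port is *flagged* with probability equal to its control. Lost ports and flagged $A$-ports are erased. A flagged $B$-port is erased with probability $1/2$. The eavesdropper sees all designations, statuses, flags and unerased signs.

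The erasure probabilities are thus $\epsilon+\gamma d_e/k$ and $b_f=\beta(1+c_f/2k)$. By the circle equations,
$$e^*=\sum_{f=1}^k(\epsilon+\gamma c_f/k)\,b_f$$
does not depend on the controls. Set
$$K_0=m+L+H_S-1+m\lambda'\varrho/8+e^*,$$
which is computable. The positive parameters $\chi,\epsilon,\gamma,\theta$ will be chosen small in that order, the last three rational.

### Achievability

*Codebook generation.* Fix a structure without illegal points, and take disjoint copies so that it has a large number $\nu$ of points. Transmit in rounds of $\nu$ uses, indexed by the points. Wire $A$-triple $i$ at $x$ to $B$-triple $i$ at $g_ix$ in the preceding round, where $g_0$ is the identity.

Draw a uniformly random function from a round's $B'$ to $\{\pm1\}^{(m-1)\nu}$. The next round's $\bar A$ is the value of this function, with each $A$-port multiplied by the $B$-port wired to it. Two distinct values of a round's $T$ give the same $\bar A$ with probability at most $2^{-(m-1)\nu}$. Under $q$, we have $H(T|S)=m-1$ per use. By Slepian–Wolf binning, some fixed function leaves entropy $o(\nu)$ in a round's $T$, given its states and the next $\bar A$.

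*Encoding.* Draw each $T_j$ from the posterior of $q$ given $S_j$, and draw $G_j,G_j'$ uniformly. All identifiers of a round are known when it starts. At each point, use the true view $\xi$ of labels and identifiers. Draw its $B$-control triples independently from the chosen distributions. In the next round, copy these views and controls along the wires. The first round uses fixed admissible values for the missing data.

*Analysis of the information leakage.* Condition on the designations and statuses. At most two flags depend on any drawn triple, one at each end of its wires. Their joint law depends only on first and second moments. Thus all flags are independent of $T^n$.

The labels are fixed, and the eavesdropper knows $B'^n$. It therefore lacks exactly one bit for each wire erased at both ends. As $\nu$ and the number of rounds grow,
$$H(T^n|Z^n)=ne^*+o(n),\qquad H(\bar A^n|S^n)=n(m-1)-o(n).$$

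*Rate analysis.* Apply Proposition 1, letting $U$ be the private randomness that generates $T^n,G^n,G'^n$. The randomness of the controls is left out of $U$, and does not affect $Y^n$. Then $I(U,S^n;Z^n)=n(m-e^*)+o(n)$, which exceeds $nH_S$. With equality in (5), the resulting rate tends to $K_0$ plus $\theta$ times the paid fraction. Hence $C_{\rm S-CSI}\ge K_0+\theta\Omega$.

### Converse

From here on, $X,S,Y,Z,T,\bar A$ and their components denote whole blocks. Put $N=kn$. Implied constants may depend on the rules and on $m,\chi,\epsilon$, but not on $n,\gamma,\theta$ or the code.

*Step 1: Removing the message.* Put $U=(M,S)$. Fano's inequality and weak secrecy give
$$nR-o(n)\le I(M;Y,S)-I(M;Z)\le I(U;Y,S)-I(U;Z).$$
The receiver's second outputs for a coin sequence and for its complement together determine $T$. Hence
$$I(X;Y|U)\ge H(\bar A|U)+\tfrac12H(T|\bar A,U).$$
Also $I(U;Z)\ge I(\bar A,T;Z)-H(\bar A,T|U)$. With $Q=H(T|\bar A,S)$, these inequalities and (5) give
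$$nR-o(n)\le n(m+L)+H(S|\bar A,T)-\tfrac12Q+H(A,B|Z)+\sum_j\mathsf E\rho_j.\tag{6}$$

*Step 2: The state.* Define
$$P=-H(S|\bar A,T)-\mathsf E\log q(S|T)\ge0,\qquad Q'=H(\bar A|T).$$
By superadditivity and convexity of divergence,
$$P\ge\sum_j\mathsf E\,D\big(p_{S_j|T^{j-1}}\,\big\|\,q\circ p_{T_j|T^{j-1}}\big).$$
Causality makes the first argument the state law, which is the image of the uniform law under $q$. The map $q$ is injective on distributions. Pinsker's inequality and the $\chi^2$ upper bound on divergence therefore give a constant $K_1$ such that
$$mn-H(T)\le K_1P.\tag{7}$$
This is the only use of causality in the converse.

We also claim
$$H(T|\bar A,\tilde T[\tau/2])\le P+Q.\tag{8}$$
For any joint law of one state coordinate $S_i$ and one sign $T_i$ of mean $y$, replace $T_i$ by its more likely value and apply Gibbs' inequality. By (2),
$$H(S_i)+\mathsf E\log q(S_i|T_i)\le\lambda(1-|y|)\le\tfrac\tau2 I(T_i;\tilde T_i).$$
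Let $O_i$ be coordinate $i$ of $\tilde T[\tau/2]$. Apply this bound given $(\bar A,S^{i-1},O_{i+1}^{mn})$ and use the Csiszár sum identity. The result is $H(S|\bar A)+\mathsf E\log q(S|T)\le I(T;O|\bar A)$, which is (8).

Put $\Xi=\mathsf E\langle S,T\rangle-mn\varrho/8$. By the definition of $P$,
$$H(S|\bar A,T)=n(H_S-1)-P-\lambda\Xi.$$
On the other hand, $H(\bar A)\le n(m-1)$ and (7) give
$$H(S|\bar A,T)=H(\bar A,S)+Q-H(T)-Q'\le n(H_S-1)+Q+K_1P-Q'.$$
Thus $-\lambda\Xi\le(1+K_1)P+Q-Q'$. Choose $\chi\le1/(4+4K_1)$. Then (6) becomes
$$n(R-K_0)-o(n)\le-\tfrac14(P+Q)-\chi Q'+H(A,B|Z)-ne^*+\theta\,\mathsf EN_{\rm paid}.\tag{9}$$

*Step 3: Recovering the wires.* Let $W$ consist of $A',B'$ and the labels. For $\vartheta\in\{0,\frac12,1\}$, let $V_\vartheta$ consist of $W$ and the eavesdropper's $B$-observations when flagged ports are erased with probability $\vartheta$. Let $\mu_\vartheta$ be the expected number of erased $B$-ports, and write $V=V_{1/2}$ and $\mu=\mu_{1/2}$. Define
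$$E_\vartheta=H(A,B|V_\vartheta,A[1-\epsilon]).$$

The function $H(B|A,W,B[t])$ is convex, vanishes at $1$, and is at most $P+Q$ at $1/2$ by (8). Using the clear ports, $H(B|A,V_\vartheta)\le4\beta(P+Q)$. Han's inequality now gives
$$\begin{aligned}E_\vartheta&\le\tfrac18(P+Q)+\epsilon H(A|V_\vartheta)\\&\le\tfrac18(P+Q)+\epsilon\big(H(B|V_\vartheta)+Q'\big)\\&\le\tfrac18(P+Q)+\epsilon(\mu_\vartheta+Q').\end{aligned}\tag{10}$$
Let $Q''$ be the total slack in (10) at $\vartheta=1/2$, and put $\Delta=P+Q+Q'+Q''$.

Let $\mathcal F$ be the set of flagged $A$-ports. Then $H(A,B|Z)\le E_{1/2}+H(A_{\mathcal F}|Z)$. Choosing $\epsilon\le\chi/2$, we obtain from (9)
$$n(R-K_0)-o(n)\le-\epsilon\Delta+\epsilon\mu+H(A_{\mathcal F}|Z)-ne^*+\theta\,\mathsf EN_{\rm paid}.\tag{11}$$
The individual slacks in (10), together with concavity in $s$, also give
$$\mu-H(B|V)=O(\Delta),\qquad H(A[s]|V)-sH(A|V)=O(\Delta)\quad\text{for all }s.\tag{12}$$

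Submodularity gives $2E_{1/2}\le E_0+E_1$, so $E_0\ge\epsilon\beta N-O(\Delta)$. Consider
$$E(x,y)=H(A,B|W,A[1-x],B[1-y]).$$
It is convex in each variable, $E(\epsilon,\beta)\ge E_0$, and both $E(0,\beta)$ and $E(x,0)$ are at most $\Delta$. Extrapolating first in $x$ and then in $y$,
$$E(x,y)\ge xyN-O(\Delta)\qquad(x\ge\epsilon,\ y\ge\beta).$$

Thus Proposition 2 applies with deficit $O(\Delta)$. Take its $s,t,\pi,\mathcal M$. Realize its samples by thinning the clear ports, so that the eavesdropper can simulate $\mathcal C$. Adjoin the independent noise in $\tilde B$ and the thinning of the $B$-ports to $V$, which preserves (12). Given the input, $\pi$ is independent of all statuses, designations, flags and samples.

*Step 4: The flagged ports.* In this step, $x_e,y_f$ are the posterior means given $(V,A[s])$, and $h_e=1-\iota(x_e)$. Let $\mathcal J$ be the set of $A$-ports matched by $\mathcal M$ to erased $B$-ports. By part 1 of Proposition 2,
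$$\mathsf E|\mathcal J|=(1-s)\mu+O(\Delta),\qquad \mathsf E\sum_{e\in\mathcal J}d_e=(1-s)\,\mathsf E\sum_ed_eb_{\pi e}+O(\Delta).\tag{13}$$

By Lemma 2 and (12), the expected sum of $\iota(y_f/2)$ over erased $f$ is at most $s\kappa\mu+O(\Delta)$. The unmatched erased ports number $s\mu+O(\Delta)$ in expectation, and by part 2 their expected total variance is $O(\Delta)$. They therefore account for this whole sum up to $O(\Delta)$. Hence $\mathsf E\sum y_f^2=O(\Delta)$ over the matched erased ports.

By part 2 again, $\mathsf E\sum_{\mathcal J}x_e^2=O(\Delta)$. Since $h_e\ge1-x_e^2$,
$$\mathsf E\sum_{e\in\mathcal J}h_e\ge(1-s)\mu-O(\Delta).$$
But (1) and (12) give
$$\mathsf E\sum_eh_e\le\tfrac{1-s}sH(A[s]|V)\le(1-s)\mu+O(\Delta).$$
Consequently $\mathsf E\sum_{e\notin\mathcal J}h_e=O(\Delta)$.

Given the input and $(V,A[s])$, a free port $e$ is flagged with probability $\gamma d_e/(k(1-s))$. Bound $H(A_{\mathcal F}|Z)$ by a cross entropy, using the uniform law on $\mathcal J$ and the above posteriors elsewhere. By (13),
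$$H(A_{\mathcal F}|Z)\le\frac\gamma k\,\mathsf E\sum_ed_eb_{\pi e}+\gamma\,O(\Delta).$$
Let $N_{\rm mis}$ count the $e$ with $d_e\ne c_{\pi e}$. The circle equations and the finiteness of the control alphabet give a constant $K_2>0$ with
$$\begin{aligned}\epsilon\mu+H(A_{\mathcal F}|Z)-ne^*&\le-\frac{\gamma\beta}{4k^2}\mathsf E\sum_e(d_e-c_{\pi e})^2+\gamma\,O(\Delta)\\&\le-\gamma K_2\,\mathsf EN_{\rm mis}+\gamma\,O(\Delta).\end{aligned}\tag{14}$$

*Step 5: Recovering a structure.* Call a channel use $j$ *good* if none of its $A$-ports is counted by $N_{\rm mis}$. By the choice of the control sets, $\pi$ then maps the first port of its triple $i$ to the first port of triple $i$ at some use $\psi_i(j)$, whose view $\xi$ equals $\eta_i$ at $j$.

Complete the injections $\psi_i$ to permutations of $[1:n]$ and put $g_i=\psi_i\psi_0^{-1}$. With the input labels, this defines a structure. Call $x$ *faithful* if $\psi_0^{-1}wx$ is good whenever $|w|\le2$. All but $O(N_{\rm mis})$ points are faithful. By compatibility, the view at a faithful point lists the true labels and identifiers. Such a point can be illegal only through a required relation whose two ends are distinct but have equal identifiers.

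Call a point and a required relation a *suspect* if both words can be followed along correctly numbered wires of $\mathcal M$, ending at distinct uses whose identifier ports are matched. Since $W$ contains the labels, suspects are determined by $\mathcal C$.

By part 3, the two identifiers of a suspect differ with conditional probability at least $1/16$. When they do, either the point is not faithful or one of the wires disagrees with $\pi$. Each wire is involved in boundedly many suspects. Hence the expected number of suspects is $O(\mathsf EN_{\rm mis}+\Delta)$.

A failed relation at a faithful point involves at most 14 $A$-ports, counting the identifier ports. Given the input and $\pi$, all of them are free with probability at least $0.9^{14}$. The relation is then a suspect, apart from the exceptions in part 1. Therefore $\mathsf EN_{\rm ill}=O(\mathsf EN_{\rm mis}+\Delta)$.

*Rate analysis.* Combining this bound with (3), (11) and (14),
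$$n(R-K_0)-o(n)\le\theta\Omega n-\big(\epsilon-O(\gamma+\theta)\big)\Delta-\big(\gamma K_2-O(\theta)\big)\mathsf EN_{\rm mis}.$$
Choose $\gamma$ and then $\theta$ so that both coefficients in parentheses are positive. Then $R\le K_0+\theta\Omega$. ∎

## VI. Conclusion

Causal state information at both ends of a wiretap channel can make the secrecy capacity of a single finite rational channel uncomputable. The noncausal capacity formula thus has no causal counterpart, and general upper bounds cannot be refined algorithmically until they are tight.

Our alphabets are very large and $\theta$ is very small. We have not determined the smallest alphabets for which this happens, or whether the result persists when the encoder sees finitely many future states.

## Appendix I: Proof of Proposition 1

Treat $n$ uses as one letter. Put $R_0=I(U;Y|S)$ and $R_1=R_0+H(S)-I(U,S;Z)$. We may assume both are positive.

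Take a reliable constant-composition code $u^\nu(l)$ of rate $R_0-\delta$, with type tending to $p(u)$, and let its index $L$ be uniform. For the induced law $\mathsf P$,
$$-\log\mathsf P(L,S^\nu|Z^\nu)=\nu(R_0-\delta)-\sum_i\log\frac{p(S_i)\,p(Z_i|u_i(L),S_i)}{p(Z_i)}+\log\frac{\mathsf P(Z^\nu)}{\prod_ip(Z_i)}.$$
The last term is below $-\nu\delta$ with probability at most $2^{-\nu\delta}$. By Hoeffding's inequality, the whole expression is at least $\nu(R_1-3\delta)$ except with exponentially small probability. Privacy amplification [16] gives a key $K(L,S^\nu)$ of rate $\min\{R_0,R_1\}-4\delta$ whose entropy given $Z^\nu$ is within $o(1)$ of its length.

Transmit $b$ blocks. In block $j\ge2$, let $L_j$ consist of $M_j\oplus K_{j-1}$ and fresh uniform bits, and let $L_1$ be uniform. The decoder recovers all indices, keys and messages with high probability. The block triples $(L_j,\mathbf S_j,\mathbf Z_j)$ are i.i.d., so
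$$H(M_j|\mathbf Z^b,M_{j+1}^b)\ge H(M_j|\mathbf Z^b,L_j^b,\mathbf S_j^b)=H(K_{j-1}|\mathbf Z_{j-1}).$$
The total leakage vanishes as $\nu\to\infty$. Taking $b$ large and $\delta$ small completes the proof. ∎

## Appendix II: Proof of Proposition 2

We first prove an approximate Bessel inequality.

**Lemma 3.** *Let $(a_e)$ and $(b_f)$ be finite families of vectors of norm at most $1$, and put*
$$D=\sum_{e\ne e'}\langle a_e,a_{e'}\rangle^2+\sum_{f\ne f'}\langle b_f,b_{f'}\rangle^2.$$
*Given a signed partial matching $\mathcal M$, let $r_f=b_f-\sigma_{ef}a_e$ if $(e,f)\in\mathcal M$, and $r_f=b_f$ if $f$ is unmatched. For any set $\mathcal D$ and $0<\delta\le1$,*
$$\sum_{f\in\mathcal D}\ \sum_{e:(e,f)\notin\mathcal M}\langle a_e,b_f\rangle^2\le(1+\delta)\sum_{f\in\mathcal D}\|r_f\|^2+O_\delta(D).$$

*Proof.* Let $\Sigma_a=\sum a_ea_e^{\mathsf T}$, and define $\Sigma_b,\Sigma_r$ likewise, the latter over $\mathcal D$. Comparing each Gram matrix with the identity plus its off-diagonal part shows that $(\Sigma_a-I)_+$ and $(\Sigma_b-I)_+$ have squared Frobenius norm at most $D$. Thus $\Lambda=(\Sigma_a-(1+\delta/3)I)_+$ satisfies $\operatorname{tr}\Lambda=O_\delta(D)$ and $\operatorname{tr}\Lambda^2\le D$.

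Since $\Sigma_r\preceq2\Sigma_a+2\Sigma_b$, we have $\operatorname{tr}(\Lambda\Sigma_r)\le4\operatorname{tr}\Lambda+4D$. Hence
$$\sum_{e,f}\langle a_e,r_f\rangle^2\le(1+\delta/3)\sum_f\|r_f\|^2+O_\delta(D).$$
Off the matching, the differences $\langle a_e,b_f-r_f\rangle$ have total square at most $D$. The claim follows. ∎

We now prove the proposition. Conditioning on $W$ is implicit. We will choose constants $\alpha,\delta,\eta,\tau$ in that order. Constants in $O(\Delta)$ and $O(D)$ may depend on all of them.

### Step 1: Entropy of noisy samples

The hypotheses give $H(B)=N+O(\Delta)$ and $H(A,B)=N+O(\Delta)$. If $V$ is $B[t]$ or $\tilde B[t]$ with $t\ge\tau/2$, Han's inequality gives
$$H(A,B|A[s],V)\le(1-s)H(B|V)+2\Delta.\tag{15}$$
Thus $H(A[s],B[t])=(s+t-st)N+O(\Delta)$ for $s\le3/4$ and $1/4\le t\le3/4$. Differentiating at $t=1/2$,
$$\sum_fH(B_f|A[s],B[1/2])=\tfrac12(1-s)N+O(\Delta).$$
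By (2), every sign satisfies $I(B_f;\tilde B_f)\le\kappa H(B_f)$. Therefore
$$H(A,B|A[s],\tilde B[t],B[1/2])\ge\tfrac12(1-s)(1-\kappa t)N-O(\Delta).$$
The left side is convex in the density of the clean $B$-sample, and is at most $\Delta$ at density $1$. Extrapolate to density $0$ and combine with (15). For $s\le3/4$ and $t\ge\tau/2$, we obtain
$$H(A[s],\tilde B[t])=(s+t-\kappa st)N+O(\Delta).\tag{16}$$

### Step 2: Posterior estimates

Let $(s,t)$ range over $[1/20,1/5]\times[\tau,4\tau]$. Given $\mathcal C$, denote the posterior means by $x_e,y_f$ and the cross-covariances by $\Gamma_{ef}$. We apply Lemma 3 to the centered signs, so $D$ is the sum of squared covariances between distinct ports on the same side. Let $\mathcal D$ be the set of free $B$-ports, and put $\Delta'=\Delta+\mathsf ED$.

The first derivatives of (16) give
$$\mathsf E\sum_{e\text{ free}}\iota(x_e)=(1-s)\kappa tN+O(\Delta),\qquad \mathsf E\sum_{f\in\mathcal D}\iota(y_f/2)=(1-t)\kappa sN+O(\Delta).\tag{17}$$
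Apply Lemma 2 with $V=\tilde B[t]$ and $a=1/4$. Both brackets are $O(\Delta)$ by the hypotheses and (16). Comparing with (17) and using (2),
$$\mathsf E\sum_{\mathcal D}y_f^2(1-y_f^2)=O(\Delta),\qquad \mathsf E\sum_{\mathcal D}(1-y_f^2)=(1-t)(1-s)N+O(\Delta).\tag{18}$$

Each unmixed second derivative of the entropy in (16) integrates to $O(\Delta)$ over the rectangle. By (1) and Pinsker's inequality,
$$\iint\mathsf ED\,ds\,dt=O(\Delta).\tag{19}$$
For $B$-ports, this uses that restoring two noisy samples changes their covariance by a bounded factor. Indeed, the covariance is four times the determinant of their joint pmf, and the likelihood ratios are bounded.

### Step 3: A matching

Fix a small $\alpha\le10^{-3}$. For free $e$, call $(e,f)$ *strong* if, for some sign $\sigma_{ef}$,
$$|\mathsf E(B_f|\mathcal C^{\setminus f})|\le\alpha,\qquad p_{ef}:=\mathsf P(A_e\ne\sigma_{ef}B_f|\mathcal C^{\setminus f})\le\alpha.$$
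Strength and $p_{ef}$ are independent of whether $f$ is sampled. Given $\mathcal C$, a strong pair disagrees with probability at most $3p_{ef}$, has both means in $[-0.6,0.6]$, and has $|\Gamma_{ef}|\ge1/2$.

Call a port *crowded* if it has covariance of magnitude at least $1/8$ with another port on its side. There are at most $64D$ crowded ports. Let $\mathcal M$ consist of the strong pairs without a crowded port. Two strong pairs sharing a port make their other ports crowded, so $\mathcal M$ is a matching. Lemma 3, with the empty matching, shows that only $O(D)$ strong pairs are excluded.

If a matched sign is compared with either sign of any other port on its side, their difference has variance at least $1/4$. They therefore differ with probability at least $1/16$. This proves part 3.

Let $u_0$ be the expected number of free unmatched $A$-ports. Put $u_1=\mathsf E\sum_{\mathcal M}p_{ef}$ and $u=u_0+u_1$. By (18) and the independence just noted,
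$$\mathsf E\sum_{f\in\mathcal D\text{ unmatched}}(1-y_f^2)=(1-t)u_0+O(\Delta').\tag{20}$$
For a strong pair with $f$ sampled, convexity bounds the mean of $\iota(x_e)$ below by $\iota(1/2-p_{ef})\ge\kappa-p_{ef}$. Subtracting these contributions from (17),
$$\mathsf E\sum_{e\text{ free, unmatched}}\iota(x_e)\le tu+O(\Delta').\tag{21}$$

### Step 4: The matching is nearly complete

Choose a $C^2$ function $\Phi$ on $[-1,1]$ with $\iota\le\Phi\le\iota+\eta$ and $\Phi=\iota$ on $[-0.9,0.9]$. For fixed $s$, put $\phi(t)=\mathsf E\sum_{e\text{ free}}\Phi(x_e)$. Then
$$(1-t)\phi'(t)=\mathsf E\sum_{e\text{ free}}\sum_{f\in\mathcal D}G_{ef},$$
where $G_{ef}$ is the gain from observing $\tilde B_f$:
$$G_{ef}=\sum_\pm\frac{2\pm y_f}4\,\Phi\Big(x_e\pm\frac{\Gamma_{ef}}{2\pm y_f}\Big)-\Phi(x_e)\le\|\Phi''\|_\infty\Gamma_{ef}^2.$$
Strong pairs outside $\mathcal M$ contribute $O(D)$. We split the others into three classes.

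*Case 1: Matched pairs.* Here $G_{ef}=I(A_e;\tilde B_f)\le\mathsf E\,\iota(1/2-p')$, where $p'\le3\alpha$ is the disagreement probability given $A_e$. The series for $\iota$ gives $\iota'(1/2)>4\kappa$. For small $\alpha$, it follows that
$$G_{ef}\le\kappa(1-4p_{ef}).$$

*Case 2: Pairs that are not strong, with $|x_e|\le3\alpha$ and $|y_f|\le\alpha$.* Here $|\Gamma_{ef}|\le1-\alpha$, and only the range where $\Phi=\iota$ is used. The ratio $G/\Gamma^2$ extends smoothly to $\Gamma=0$ and is invariant under $(x,y)\mapsto(-x,-y)$. It therefore equals $\iota(\Gamma/2)/\Gamma^2$ up to an absolute constant times $\alpha^2$.

The latter ratio increases with $|\Gamma|$, and has value $\kappa$ and positive derivative at $1$. For small enough $\alpha$, there is thus a $\delta>0$, independent of $\Phi$ and $\tau$, such that
$$G_{ef}\le\kappa(1-2\delta)\Gamma_{ef}^2.$$

By Lemma 3 and (20), Case 2 contributes at most $(1-t)\kappa(1-\delta)(u_0+4u_1)+O(\Delta')$ in expectation. Together, Cases 1 and 2 contribute at most
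$$(1-t)\kappa\big[(1-s)N-\delta u\big]+O(\Delta').$$

*Case 3: Pairs outside $\mathcal M$ with $|y_f|>\alpha$ or $|x_e|>3\alpha$.* Those with $|y_f|>\alpha$ contribute $O(\Delta')$, by Lemma 3 and (18).

A free port with $|x_e|>3\alpha$ is either unmatched or matched to a sampled port. By (21), the first kind number at most $tu/\alpha^2+O(\Delta')$ in expectation. The residuals of the second kind have expected total variance at most $12tu_1+O(\Delta')$. Apply Lemma 3 with the sides exchanged. The contribution is at most $K_\alpha\|\Phi''\|_\infty tu+O(\Delta')$, where $K_\alpha$ depends only on $\alpha$.

Set $\eta=\kappa\delta/12$, fix $\Phi$, and then choose $\tau$ small enough. The three cases give
$$\phi'(t)\le(1-s)\kappa N-\tfrac12\kappa\delta u+O(\Delta').\tag{22}$$

For the reverse bound, let $n_*$ be the expected number of free ports with $|x_e|>0.9$ at $t=\tau$. By (17),
$$\phi(4\tau)-\phi(\tau)\ge3\tau(1-s)\kappa N-\eta n_*-O(\Delta).\tag{23}$$
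The convex function $(|x|-0.6)_+$ has nondecreasing mean as $t$ grows. It vanishes on matched ports and is at most $0.6\,\iota(x)$. Hence (21) gives $n_*\le8\tau u+O(\Delta')$ at every $t\in[\tau,4\tau]$. Averaging,
$$n_*\le3\int u\,dt+O\Big(\int\Delta'\,dt\Big).$$
Integrate (22), compare with (23), and use (19). Since $3\eta=\kappa\delta/4$, we obtain
$$\iint u\,ds\,dt=O(\Delta).\tag{24}$$

### Step 5: Removing the dependence on the samples

By (19) and (24), choose $(s,t)\in[1/20,1/10]\times[\tau,2\tau]$ such that $u+\mathsf ED=O(\Delta)$ both there and at $(2s-s^2,2t-t^2)$. Part 2 follows from the bound on $u$ and (20).

Let $f_e$ be the partner of $e$ after its own sample is deleted, or $\bot$ if there is none. Define $f'_e$ from independent sampling patterns with the same $\tilde B$, and $f''_e$ from the union of the patterns. Each equals $\bot$ for $O(\Delta)$ ports in expectation.

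Suppose $f_e$ and $f''_e$ are distinct ports. Given both samples, with $e$ deleted, the separation in Step 3 shows that $A_e$ disagrees with its signed partner $f_e$ with probability at least $1/16-3\alpha$. By part 2, this situation arises for $O(\Delta)$ ports in expectation. The same holds for $f'_e$, so
$$\sum_e\mathsf P(f_e\ne f'_e\ \text{or}\ f_e=\bot)=O(\Delta).\tag{25}$$

Condition on $(A,B,\tilde B,W)$, so that $f_e$ and $f'_e$ are i.i.d. Set $\pi e=f$ whenever $f_e=f$ has conditional probability at least $0.9$. This map is injective. Otherwise two ports would, with probability at least $0.6$, both be free and have the same partner in $\mathcal M$. Complete $\pi$ to a bijection. By (25), $\sum_e\mathsf P(f_e\ne\pi e)=O(\Delta)$, which proves part 1. ∎
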